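# Occupancy states can resist generalization and compression in zero-sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for 2-player zero-sum partially observable stochastic games (zs-POSGs) plans over occupancy states, which are distributions over the $D$ joint histories possible at a time step $\tau$. The HSVI solver of Delage et al. (2022) transfers values between occupancy states through a Lipschitz bound in the 1-norm, and shrinks them by merging histories. Because the hidden state space is small, one may expect much stronger generalization and compression to be possible. We show that this fails in the worst case. For every $\eta>0$ we give finite dynamics, the same for all $\tau$, with the following properties for large $\tau$.

(i) For all but a doubly exponentially small fraction of the pairs of occupancy states, some continuation of the game attains the Lipschitz bound up to a factor $1-\eta$. This continuation depends on the pair and is exponentially large.

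(ii) With one fixed finite undiscounted continuation and a horizon polynomial in $\tau$, a statistic that approximates the subgame value after every later sequence of public observations needs $D^{1-\eta}$ bits, even if it is tailored to the model. On reachable occupancy states it needs $n^{1-\eta}$ bits, where $n$ counts private histories. Both exponents are optimal up to $\eta$.

As a by-product, two-state information structures with $L$ signals have metric entropy $\Theta(L^2\log(1/\epsilon))$ in the value-based distance, for large $L$ and small $\epsilon$. This sharpens the non-compactness theorem of Gensbittel, Pęski and Renault.

## 1 Introduction

Planning under imperfect information begins with a choice of what to remember. We consider finite-horizon zs-POSGs and ask how much of the past a dynamic programming solver must keep in order to evaluate the remaining subgames.

A first answer is to keep the whole game tree, as in sequence-form linear programming (Koller et al., 1996). A second answer, available in POMDPs and one-sided games (Horák et al., 2017), is a belief over hidden states, whose dimension does not grow with time. For general zs-POSGs, Wiggers et al. (2016) and Delage et al. (2022) use the *occupancy state*, whose dimension is exponential in the time step. Later solvers (Escudie et al., 2025, 2026) refine the value representation and the backups, and still plan over occupancy states.

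Delage et al. counter this growth in two ways. They generalize values by Lipschitz continuity, so that their iteration bound depends on a covering number of the occupancy simplex. They also merge equivalent histories, to which they attribute their solver's progress at longer horizons. Better Lipschitz constants are among their proposed next steps. There seems to be room for far more, since the 1-norm treats all joint histories as unrelated, although the future dynamics see only the hidden state.

The closest known obstacle is due to Gensbittel et al. (2022): no finite set of information structures approximates all others in every zero-sum game. Their construction leaves open very large savings over the 1-norm. We rule out such savings by

1. showing that the Lipschitz bound can be nearly attained at most pairs of occupancy states of fixed finite dynamics,
2. proving a nearly tight lower bound on the size of approximately sufficient statistics for one fixed, fully known model, and
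3. determining the order of the metric entropy of two-state information structures.

Section 2 fixes the setting. Section 3 first builds dynamics under which players can be made to disclose their histories (Sec. 3.1). It then treats methods that ignore the rest of the game (Sec. 3.2), methods that know it (Sec. 3.3), and the two-state case (Sec. 3.4). Section 4 relates our results and tools to earlier work. The appendices contain the proofs.

## 2 Background

We recall occupancy states and then formalize what it would mean to generalize better than the 1-norm.

### 2.1 zs-POSGs and Occupancy States

A zs-POSG has finite sets of states, actions and observations. At each step both players act, a reward is paid to player 1 by player 2, and a kernel draws the next state and a private observation for each player. Player $i$, whose opponent is $\neg i$, knows only her history $\theta^i=(a^i_0,z^i_1,\dots,a^i_{\tau-1},z^i_\tau)$.

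An **occupancy state** (OS) at time $\tau$ is a distribution $\sigma$ over the possible joint histories $\theta=(\theta^1,\theta^2)$. By filtering, it determines a law of $(s,\theta^1,\theta^2)$, which we also denote $\sigma$. It is *reachable* if some pair of strategies induces it. We write $\sigma^{m,1}$ for the law of $\theta^1$ and $\sigma^{c,1}$ for the law of $\theta^2$ given $\theta^1$.

**Definition 2.1 (Continuation).** A *continuation* $G$ is a zs-POSG that can be started from any state of time $\tau$. It has a horizon $h$, a discount factor $\gamma$, and extreme rewards $r_{\min}<r_{\max}$. Let $V_G^*(\sigma)$ be its value when $(s,\theta^1,\theta^2)$ is drawn from $\sigma$, each player learns her own history, and play starts from $s$. Set
$$\lambda_G=\tfrac12(r_{\max}-r_{\min})\sum_{t<h}\gamma^t .$$

Thus $V^*_G$ is the optimal value function $V^*_\tau$ of the game that follows given dynamics for $\tau$ steps and $G$ afterwards. Adding a clock to the state and duplicating actions puts this game in stationary form.

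### 2.2 Generalization and Compression

**Theorem 2.2 (Delage et al., 2022, Thm. 3.3).** For every continuation, $|V_G^*(\sigma)-V_G^*(\sigma')|\le\lambda_G\|\sigma-\sigma'\|_1$.

Suppose a strategy of player 2 was stored at $\tilde\sigma$, together with the vector $\nu$ of player 1's best-response values, one per history. HSVI then uses the bound
$$V_G^*(\sigma)\le\sigma^{m,1}\cdot\nu+\lambda_G\|\sigma-\sigma^{m,1}\tilde\sigma^{c,1}\|_1.\tag{1}$$

The smallest quantity that can replace the 1-norm in Theorem 2.2 for all continuations at once is the pseudometric
$$d(\sigma,\sigma')=\sup_G\,|V_G^*(\sigma)-V_G^*(\sigma')|/\lambda_G .$$
It makes sense for any two laws of a state and two private signals, so it also measures the loss caused by merging histories. Passing to normal forms shows that one-step games with payoffs in $[-1,1]$ give the same supremum. Hence $d$ is the *value-based distance* of Gensbittel et al. (2022).

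*Example 1.* Suppose player 2 has a single history. Round each of player 1's beliefs about the state to an $\epsilon$-net, and merge the histories with the same rounded belief. Rounding moves $\sigma$ by at most $\epsilon$, and merging changes no value. After rounding the weights too, a number of bits independent of $\tau$ describes $\sigma$ within $2\epsilon$ in $d$. The 1-norm is very wasteful here.

## 3 Theoretical Contributions

Fix $\eta\in(0,1)$, the integer $k=\lceil6/\eta\rceil$, and a prime $q\ge8(k+2)/\eta$. Put
$$c=1-4(k+2)/q\ \ge\ 1-\eta/2 .$$
In Secs. 3.1–3.3, "large $\tau$" and the constants in asymptotic notation depend only on $\eta$.

### 3.1 Making Histories Verifiable

In the following dynamics, each player receives a certificate for her previous action. It can be checked by anyone who knows her opponent's current action.

**Definition 3.1 (Tagging dynamics $\mathcal D$).** An action $a=(\alpha,\pi,u)\in\mathcal A=\mathbb F_q^{k+2}$ consists of a *probe* $\alpha\in\mathbb F_q$, a *pad* $\pi\in\mathbb F_q$ and a *payload* $u\in\mathbb F_q^k$. For $a'\in\mathcal A$ with coordinates $a'[1],\dots,a'[k+2]$, let
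$$\operatorname{tag}(a',a)=\pi+\sum_{j=1}^{k+2}a'[j]\,\alpha^j .$$
The state is the last joint action, initially $(a^1_{-1},a^2_{-1})=(0,0)$. Rewards are zero. After step $t$, player $i$ observes
$$z^i_{t+1}=\operatorname{tag}(a^i_{t-1},a^{\neg i}_t).$$

At time $\tau\ge1$ there are $D=q^{2(k+2)\tau}$ possible joint histories and $n=q^{(k+3)\tau}$ private ones. A private history leaves the opponent's probes and payloads free, and these then determine the opponent's pads.

**Definition 3.2 (Diffuse OS).** An OS is *diffuse* if $\Pr(\alpha_t^{\neg i}=\alpha\mid\theta^i)\le2/q$ for both players, all $t<\tau$, all $\alpha$, and all $\theta^i$ of positive probability.

For any joint law $\mu$ of the two payload sequences, let $\sigma_\mu$ be the OS in which the payloads follow $\mu$ while all probes and pads are uniform and independent. The pads hide the probes, so $\sigma_\mu$ is diffuse. If $\mu$ is a product law, each player can generate her actions alone, so $\sigma_\mu$ is reachable.

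**Lemma 3.3 (Audit – Proof in App. B).** *Let $F$ map joint histories to $[-1,1]$. There is a one-step game $A_F$, with payoffs in $[-1,1]$, in which each player reports a history and:*

1. *truthful reports pay $cF(\theta)$;*
2. *under a diffuse OS and against a truthful opponent, any false report has conditional expected payoff at most $-c$ if player 1 makes it, and at least $c$ if player 2 does.*

*In particular, truthful reporting is an equilibrium at every diffuse $\sigma$, with value $c\langle F,\sigma\rangle$.*

The audit runs backwards in time. The state verifies the last actions, these verify the previous ones, and so on. Only the first lie needs to be caught, so $c$ does not decay with $\tau$.

### 3.2 Methods that Ignore the Continuation

**Theorem 3.4 (Tightness of the Lipschitz bound – Proof in App. C.1).** *Consider $\mathcal D$ at any time $\tau\ge1$.*

1. *Outside a fraction $4\tau qn\exp(-q^{(k+1)\tau-1}/25)$ of the volume of the occupancy simplex, every OS is diffuse and gives each private history probability at most $2/n$.*
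2. *For all diffuse $\sigma,\sigma'$, every horizon $h\ge1$ and every discount factor, some continuation satisfies*
$$V_G^*(\sigma)-V_G^*(\sigma')=c\,\lambda_G\|\sigma-\sigma'\|_1 .$$
3. *If $\sigma,\tilde\sigma$ are diffuse and $\tilde\sigma$ has full support, then for some continuation and some strategy of player 2 that is optimal at $\tilde\sigma$,*
$$V_G^*(\sigma)=\sigma^{m,1}\cdot\nu+c\,\lambda_G\|\sigma-\sigma^{m,1}\tilde\sigma^{c,1}\|_1 .$$

By the third item, a replacement for the norm in (1) that is valid for all continuations saves at most a fraction $\eta/2$ at such pairs. The second item controls covering numbers, and the audit also limits merging.

**Corollary 3.5 (Covering and merging – Proof in App. C.2).**

1. *For large $\tau$ and $0<\epsilon\le1$, the number of $d$-balls of radius $\epsilon$ needed to cover the occupancy simplex of $\mathcal D$ lies between $\frac12(c/4\epsilon)^{D-1}$ and $(3/\epsilon)^D$.*
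2. *Let $\sigma$ be diffuse, and let $w_N$ be the total probability of player 1's $N$ likeliest histories. Any finite law $\sigma'$ of a state and two signals, with at most $N$ signals for player 1, satisfies $d(\sigma,\sigma')\ge\frac c2(1-w_N)$.*

Under uniformly random play, $w_N=N/n$. Merely halving one player's number of histories then costs $c/4$.

The continuations in Theorem 3.4 contain a table with $D$ entries. A statement about most pairs requires nearly this size.

**Proposition 3.6 (Proof in App. C.3).** *Let $\mathcal F_\tau$ be finite families of continuations with $\ln|\mathcal F_\tau|=o(D/\ln^2D)$. For independent uniform points $\sigma,\sigma'$ of the simplex,*
$$\max_{G\in\mathcal F_\tau}|V_G^*(\sigma)-V_G^*(\sigma')|/\lambda_G\longrightarrow0\quad\text{in probability as }\tau\to\infty.$$

One might therefore hope that a solver can do much better when its model is small and known. We turn to that case next.

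### 3.3 Methods that Know the Model

The continuation below starts by drawing a binary word $x$ and showing it to both players, one symbol at a time. The word is independent of the past, and no action or reward matters while it is drawn. Write $G_x$ for the continuation conditioned on this draw, and set
$$V^*(\sigma\mid x)=V^*_{G_x}(\sigma).$$
This is the value of the subgame that follows the announcement of $x$. If a statistic can be updated on public observations and determines subgame values, then its value at time $\tau$ determines every $V^*(\sigma\mid x)$.

**Theorem 3.7 (One fixed model – Proof in App. D).** *There are a finite stationary continuation $G$, with $\gamma=1$ and rewards in $[-1,1]$, and a polynomial $h_0$, both depending only on $\eta$, with the following property. For large $\tau$ and every horizon $h\ge h_0(\tau)$, there is a set $X$ of at least $D^{1-\eta}$ words of length $O(\tau)$ such that each $U\subseteq X$ has an OS $\sigma_U$ of $\mathcal D$ satisfying*
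$$V^*(\sigma_U\mid x)\ \begin{cases}\ \ge(1-\eta)h&\text{if }x\in U,\\ \ \le-(1-\eta)h&\text{if }x\in X\setminus U.\end{cases}$$
*The same holds with reachable occupancy states for a set $X$ of at least $n^{1-\eta}$ words.*

Here $\lambda_{G_x}=h$. So any two of these $2^{|X|}$ occupancy states attain Theorem 2.2 up to a factor $1-\eta$ in some $G_x$, whose kernel is specified by $O(\tau)$ bits.

The proof writes $U$ into the OS as a low-degree polynomial. A joint history holds only one random evaluation of it. The players know the whole polynomial, and their opposed interests force them to reveal its value at $x$.

**Corollary 3.8 (Size of a sufficient statistic – Proof in App. D.3).** *In the setting of Theorem 3.7, let $\Phi$ map occupancy states to strings of $b$ bits. It may depend on the entire model. Suppose that $\Phi(\sigma)$ and $x$ determine $V^*(\sigma\mid x)$ with error less than $(1-\eta)h$, for all $\sigma$ and $x$. Then $b\ge D^{1-\eta}$. If this is required only for reachable $\sigma$, then $b\ge n^{1-\eta}$.*

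*Conversely, for $0<\epsilon\le1/2$, error $\epsilon h$ is achievable with $O(D\log(1/\epsilon))$ and $O(n\log(\tau/\epsilon))$ bits respectively.*

The constant estimate $0$ has error at most $h$. Improving on it by the fraction $\eta$ thus takes exponentially many bits in this model.

### 3.4 Two Hidden States

A constant $c$ close to 1 was obtained with many states. Two states already give the full order of the metric entropy.

**Theorem 3.9 (Proof in App. E).** *Let $\mathcal N(L,\epsilon)$ be the number of $d$-balls of radius $\epsilon$ needed to cover all laws on $\{0,1\}\times\{1,\dots,L\}^2$. There is $\epsilon_0>0$ such that, for $L\ge121$ and $0<\epsilon\le\epsilon_0$,*
$$\ln\mathcal N(L,\epsilon)=\Theta\big(L^2\ln(1/\epsilon)\big),$$
*with absolute constants.*

## 4 Comparison with Work on Information Structures and Interactive Proofs

### 4.1 Information Structures

Gensbittel et al. (2022, Thm. 2) answer a question of Mertens by constructing an infinite $d$-separated sequence of two-state structures. In its $l$-th member, each player sees $l$ alternate terms of a Markov chain. Among structures with at most $L$ signals, this gives $O(\log L)$ separated points. Theorem 3.9 gives $\exp(\Omega(L^2))$, which is optimal, and Theorem 3.4 nearly identifies $d$ with the 1-norm on most of an occupancy simplex. We borrow from them the idea of blaming the first inconsistent report in a chain, the scoring rule that anchors the chain in App. E, and the garbling argument in App. C.2.

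Kovařík et al. (2019) show that public belief states suffice to compute values, and that information about less than a public state may not. Corollary 3.8 is a quantitative statement about arbitrary encodings, at a large error, for kernels of constant size.

### 4.2 Interactive Proofs

Our tags are one-time authentication codes in the style of Wegman and Carter (1981). The idea that a finite-state verifier can keep an authenticated private memory with two provers is due to Feige and Shamir (1992). Lemma D.1 is a version of it that preserves zero-sum values and starts from a given OS. Evaluating a polynomial through a random line goes back to Beaver and Feigenbaum (1990), and its use between competing provers to Feige and Kilian (1997). We use these tools to extract information from the distribution of past histories, and we prove every property of them that we need.

## 5 Discussion

In the worst case, the occupancy state and the 1-norm used by Delage et al. are close to the best possible. A small hidden state space does not by itself provide a better metric or a safe way to merge histories. Knowing the model does not by itself provide a short sufficient statistic.

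These results concern representations. They do not bound the number of iterations that HSVI needs from a given initial belief, since it may visit few occupancy states. Theorem 3.4 does not exclude Lipschitz constants fitted to a particular continuation. Corollary 3.8 requires accuracy after every public word, including unlikely ones.

Our tags are also noiseless. With noisy observations, honest players would sometimes fail a test, and the first failure would no longer identify a liar. We leave open how much generalization this permits.

## A Synthetic Table

| Symbol | Meaning |
|---|---|
| $a=(\alpha,\pi,u)$ | action: probe, pad, payload |
| $D$, $n$ | numbers of joint and private histories at time $\tau$ |
| $c$ | audit constant, with $(1-c)/2=2(k+2)/q$ |
| $\sigma_\mu$ | OS with payload law $\mu$ and uniform probes and pads |
| $h$, $\lambda_G$ | horizon and Lipschitz constant of a continuation |
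| $d$ | value-based distance |
| $\langle F,\sigma\rangle$ | expectation of $F$ under $\sigma$, extended linearly |

## B The Audit

We repeatedly use the following fact. Let $z=\operatorname{tag}(a',a)$ and $(\hat a,\hat z)\ne(a',z)$. If $\hat z=\operatorname{tag}(\hat a,a)$, then the probe of $a$ is a root of
$$\sum_{j=1}^{k+2}\big(\hat a[j]-a'[j]\big)Y^j-(\hat z-z).\tag{2}$$
This polynomial is nonzero, depends only on $(a',z,\hat a,\hat z)$, and has at most $k+2$ roots.

*Proof of Lemma 3.3.* The two reports are examined in rounds $t=\tau,\tau-1,\dots,0$.

- Round $\tau$ examines $\hat a^i_{\tau-1}$. Player $i$ passes if it equals her component of the state.
- Round $t<\tau$ examines $(\hat a^i_{t-1},\hat z^i_{t+1})$, where $\hat a^i_{-1}=0$. Player $i$ passes if $\hat z^i_{t+1}=\operatorname{tag}(\hat a^i_{t-1},\hat a^{\neg i}_t)$.

The first round with a failure decides the payoff. It is $-1$ if only player 1 fails, $+1$ if only player 2 fails, and $0$ if both fail. If nobody fails, the reports form a possible joint history $\hat\theta$ and the payoff is $cF(\hat\theta)$. This gives item 1.

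Let player 2 be truthful. Fix $\theta^1$ and a false report, and let $t$ be the first round in which a false entry is examined. Both players pass all earlier rounds. Player 2 also passes round $t$, because her test uses only the state or an entry of player 1 examined earlier.

If $t=\tau$, player 1 fails. Otherwise she passes only if $\alpha_t^2$ is a root of (2). Under a diffuse OS, this has conditional probability at most $2(k+2)/q=(1-c)/2$. Her expected payoff is therefore at most
$$-\tfrac{1+c}2+\tfrac{1-c}2=-c .$$
Truthful reporting gives her at least $-c$, so it is a best response at every history. The argument for player 2 is symmetric. ∎

## C Methods that Ignore the Continuation

### C.1 Proof of Theorem 3.4

*Item 1.* A uniform point of the simplex is $\sigma(\theta)=E_\theta/\sum_{\theta'}E_{\theta'}$, where the $E_\theta$ are independent exponential variables of mean 1. For each $(i,\theta^i,t,\alpha)$, exactly $M=q^{(k+1)\tau-1}$ joint histories extend $\theta^i$ and have $\alpha^{\neg i}_t=\alpha$.

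Let $S$ be the sum of their $E_\theta$. Chernoff's bound gives
$$\Pr(S>4M/3)\le e^{-M(1/3-\ln(4/3))},\qquad \Pr(S<2M/3)\le e^{-M(\ln(3/2)-1/3)} .$$
Both are at most $e^{-M/25}$, and there are $2n\tau q$ such sums. If all of them lie in $[2M/3,4M/3]$, then any two differ by a factor of at most 2. The conditional probabilities in Definition 3.2 are then at most $2/q$, and each private history has probability at most $2/n$.

*Item 2.* Let $G$ play $A_F$ and then enter an absorbing state that repeats the payoff at each remaining step. Then $\lambda_G=\sum_{t<h}\gamma^t$. Lemma 3.3 gives $V_G^*(\sigma)=c\lambda_G\langle F,\sigma\rangle$ for every diffuse $\sigma$. Take $F=\operatorname{sign}(\sigma-\sigma')$.

*Item 3.* Put $\zeta=\sigma^{m,1}\tilde\sigma^{c,1}$ and use the same construction with $F=\operatorname{sign}(\sigma-\zeta)$. Truthful reporting is optimal for player 2 at $\tilde\sigma$, and its best-response vector is
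$$\nu(\theta^1)=c\lambda_G\,\mathbb E_{\tilde\sigma}[F\mid\theta^1].$$
Hence $V^*_G(\sigma)-\sigma^{m,1}\cdot\nu=c\lambda_G\langle F,\sigma-\zeta\rangle=c\lambda_G\|\sigma-\zeta\|_1$. ∎

### C.2 Proof of Corollary 3.5

*Item 1.* The upper bound is the usual bound on nets for the 1-norm, together with Theorem 2.2.

For the lower bound, the diffuse points in a $d$-ball of radius $\epsilon$ have 1-norm diameter at most $2\epsilon/c$. Project on the first $D-1$ coordinates. These points then lie in a 1-norm ball of volume $(4\epsilon/c)^{D-1}/(D-1)!$, while the simplex has volume $1/(D-1)!$. For large $\tau$, diffuse points fill at least half of the simplex.

*Item 2.* Let $\epsilon=d(\sigma,\sigma')$. For a stochastic kernel $K$, write $K\sigma$ for the result of applying $K$ to player 1's signal, and $\sigma K$ for applying it to player 2's signal.

Consider one-step games $g$ with payoffs in $[-1,1]$, where player 1's actions are her signals in $\sigma'$ and player 2's actions are her histories in $\sigma$. A player can always play her own signal when it is an action. Therefore
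$$V_g^*(\sigma')\ge\min_{K_2}\langle g,\sigma'K_2\rangle,\qquad V_g^*(\sigma)\le\max_{K_1}\langle g,K_1\sigma\rangle .$$
It follows that $\max_g\min_{K_1,K_2}\langle g,\sigma'K_2-K_1\sigma\rangle\le\epsilon$. The minimax theorem provides kernels with $\|K_1\sigma-\sigma'K_2\|_1\le\epsilon$. Exchanging $\sigma$ and $\sigma'$ provides kernels with $\|K_1'\sigma'-\sigma K_2'\|_1\le\epsilon$.

Kernels do not increase the 1-norm, so comparison with $K_1'\sigma'K_2$ gives
$$\|K_1'K_1\sigma-\sigma K_2'K_2\|_1\le2\epsilon.\tag{3}$$

Let $\rho(\theta^1)=\sum_yK_1(y\mid\theta^1)K_1'(\theta^1\mid y)$ be the probability that $K_1'K_1$ returns $\theta^1$ unchanged. Then $\rho\le1$ and
$$\sum_{\theta^1}\rho(\theta^1)\le\sum_y\sum_{\theta^1}K'_1(\theta^1\mid y)\le N .$$
Thus $\mathbb E_\sigma\rho\le w_N$. Regard the two composed kernels as reporting strategies in the audit with $F=0$. Lemma 3.3 yields
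$$\langle A_0,K_1'K_1\sigma\rangle\le-c(1-w_N),\qquad\langle A_0,\sigma K_2'K_2\rangle\ge0 .$$
Together with (3), this gives $c(1-w_N)\le2\epsilon$. ∎

### C.3 Proof of Proposition 3.6

Extend each $V_G^*/\lambda_G$ to a function $f_G$ on $\mathbb R^D$ that is 1-Lipschitz in the 1-norm. Use the vector $E$ of App. C.1. By the law of large numbers, $\|\sigma-E/D\|_1=|1-\sum_\theta E_\theta/D|$ tends to 0 in probability.

With probability at least $1-1/D$, all $E_\theta$ are at most $2\ln D$. Conditionally on this event they remain independent, and each affects $f_G(E/D)$ by at most $2\ln D/D$. By McDiarmid's inequality, $f_G(E/D)$ deviates from its conditional mean by more than $\delta$ with probability at most
$$2\exp\big(-\delta^2D/(2\ln^2D)\big).$$
A union bound over $\mathcal F_\tau$, applied to both $\sigma$ and $\sigma'$, completes the proof. ∎

## D Methods that Know the Model

### D.1 Simulating a Referee with Private Memory

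A *referee* $R$ is a probabilistic finite-state machine with three stacks.

- The input stack holds the payload pairs $(u^1_t,u^2_t)$ for $0\le t<\tau$, with the latest on top. They are drawn from a law $\mu$, and each player knows her own payloads.
- The two work stacks have alphabet $\mathbb F_q^k$. Each initially holds the single symbol $0$.

The control state determines the next operation. The referee can push a symbol on a work stack, pop a stack, send a private symbol to each player, receive a private symbol from each player, or halt with payoff $\pm1$. Messages use a fixed finite alphabet. The next control state is drawn according to the current one, the top symbols and any symbols received.

The kind of each operation and the stack it concerns are public. Stack symbols are not shown to the players. Let $v_R(\mu)$ be the value of the resulting zero-sum game.

**Lemma D.1.** *Every referee $R$ has a finite stationary undiscounted continuation $G_R$, independent of $\tau$ and $\mu$ and with extreme rewards $\pm1$, with the following property. Suppose that on inputs from $\mu$, whatever the players do, $R$ halts within $T$ operations and never pops a bottom symbol. Then, for every $h\ge T$,*
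$$\big|V^*_{G_R}(\sigma_\mu)-c\,h\,v_R(\mu)\big|\le T .$$

*Proof.* **Construction.** There are five absorbing states, with rewards $0,\pm c,\pm1$. Every other state has reward 0. It consists of a control state of $R$ and, for each stack, a *top pair* $(a^1,a^2)\in\mathcal A^2$.

Initially, the top pair of the input stack is the state of $\mathcal D$, and the other two are $(0,0)$. The referee reads $(u^1,u^2)$ from the top pair of the input stack, and $u^1+u^2$ from that of a work stack. Each step executes one operation and announces the public part of the next one.

- *Push $y$.* Chance draws $\tilde a^1,\tilde a^2$ uniformly subject to $\tilde u^1+\tilde u^2=y$. Player $i$ observes $\tilde a^i$ and $\operatorname{tag}(a^i,\tilde a^{\neg i})$, where $(a^1,a^2)$ is the old top pair. The new top pair is $(\tilde a^1,\tilde a^2)$.
- *Pop.* Player $i$ reports $(\hat a^i,\hat z^i)$. She fails if $\hat z^i\ne\operatorname{tag}(\hat a^i,a^{\neg i})$, where $(a^1,a^2)$ is the current top pair. Failures lead to the absorbing reward $-1$, $+1$ or $0$, as in App. B. If nobody fails, the top pair becomes $(\hat a^1,\hat a^2)$.
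- *Other operations.* Messages are carried by observations and actions. Halting with payoff $\pm1$ leads to the absorbing reward $\pm c$.

A push is thus a step of $\mathcal D$ in which chance selects the actions. A report is *truthful* if it gives the player's half of the pair beneath the top, together with the tag she received when the top pair was created. She knows both. When all reports are truthful, $G_R$ runs $R$ exactly.

**Upper bound on the value.** Let player 2 report truthfully and choose her messages by an optimal strategy of the referee's game, ignoring her additional information. Fix a pure strategy of player 1. Its *honest version* follows it until it would first lie, and from then on reports truthfully and sends a fixed message symbol.

Consider a pair created in $\mathcal D$ or by a push. Player 1's tag equals the fresh uniform pad of player 2 plus a term that does not involve that pad. We may therefore draw this tag uniformly and define the pad from it. For a push, we may also draw player 1's half uniformly and define player 2's payload from it.

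Make these draws in advance for the $\tau$ initial pairs and for $T$ possible pushes. Let $\omega$ consist of:

- the input payloads;
- the coins of $R$ and of player 2's message strategy;
- player 1's probes, pads, tags and pushed payloads.

The last group is uniform noise, independent of the first two. Player 2's probes are uniform and independent of $\omega$.

Under the honest version, $\omega$ determines the run of $R$ and everything player 1 sees. The honest version is therefore a randomized strategy in the referee's game. Its payoff $W(\omega)\in\{-1,1\}$ satisfies $\mathbb EW\le v_R(\mu)$. Moreover, $\omega$ determines whether the original strategy lies and, if so, the time and content of its first lie and the pair against which that lie is tested.

Condition on $\omega$. If there is no lie, the return is at most $chW+T$. Otherwise the first lie occurs within $T$ operations, and player 2 passes that test. By (2), player 1 passes with probability at most $(k+2)/q\le(1-c)/2$. Whatever happens after a successful lie, her expected return is at most
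$$-\tfrac{1+c}2(h-T)+\tfrac{1-c}2h\ \le\ -ch+T\ \le\ chW+T .$$
Averaging over $\omega$ gives $V^*_{G_R}(\sigma_\mu)\le ch\,v_R(\mu)+T$. Exchanging the players gives the lower bound. ∎

### D.2 Proof of Theorem 3.7

**Parameters.** Let $J$ be the least power of two with $J\ge\tau^k$, and let $p$ be the least prime above $J$. By Bertrand's postulate, $p<4\tau^k$. Set
$$Q=q^k-1,\qquad B=\tau^{k-2},\qquad m=\Big\lfloor\frac{(\tau-1)\ln Q}{\ln p}\Big\rfloor-1 .$$
For large $\tau$ we have $1\le m\le\tau$, and hence
$$mB/J\le1/\tau.\tag{4}$$
Also $m\ln B=(1-o(1))\frac{k-2}{k}\,\tau\ln Q$. Since $Q\ge q^{k-1}$ and $(k-2)(k-1)/k>k-3$, we get $B^m\ge q^{(k-3)\tau}$ for large $\tau$. As $k\ge6/\eta$, it follows that
$$B^{2m}\ge D^{1-\eta},\qquad B^m\ge n^{1-\eta}.$$

Let $X=\{1,\dots,B\}^m\times\{1,\dots,B\}^m\subseteq\mathbb F_p^{2m}$. Its points $x=(x^1,x^2)$ are written as binary words of length $O(\tau)$.

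**Occupancy states.** For $U\subseteq X$, let $f$ be the polynomial over $\mathbb F_p$, of degree less than $B$ in each of its $2m$ variables, that agrees with the indicator of $U$ on $X$. Draw $\xi^1,\xi^2\in\mathbb F_p^m$ and $y^1\in\mathbb F_p$ uniformly and independently, and put
$$y^2=f(\xi^1,\xi^2)-y^1 .$$
Player $i$'s payload at time 0 is zero and marks the bottom of the input. Her other payloads are nonzero and spell $(\xi^i,y^i)$ in base $Q$. This is possible because $p^{m+1}\le Q^{\tau-1}$. Let $\mu$ be this payload law and set $\sigma_U=\sigma_\mu$. We use only two properties of these variables:

(P) $y^1+y^2=f(\xi^1,\xi^2)$, and $\xi^{\neg i}$ is uniform given $(\xi^i,y^i)$ for each $i$.

For the reachable version, restrict $X$ to the $B^m$ points with $x^1=(1,\dots,1)$. Interpolate $U$ by a polynomial $f$ in the second block of variables only, and take $y^1=0$ and $y^2=f(\xi^2)$. Then (P) holds and $\mu$ is a product law, so $\sigma_U$ is reachable.

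**The referee.** It proceeds as follows.

1. It draws symbols uniformly from $\{0,1,\#\}$ until $\#$ appears, sending each to both players and storing it. This gives the word $x$.
2. It reads the input down to the marker and computes $\tau$, the parameters and both pairs $(\xi^i,y^i)$. On malformed data it halts with payoff $-1$.
3. It secretly draws independent uniform $\kappa^1,\kappa^2\in\{1,\dots,J\}$. For each $i$, it sends $w^i=(\xi^i-x^i)/\kappa^i\in\mathbb F_p^m$ to player $\neg i$.
4. It receives from each player a univariate polynomial $\varphi^i$ of degree at most $mB$. Each coefficient is sent as a fixed-length integer and read modulo $p$.
5. It pays $+1$ if
$$\varphi^1(0)=1\quad\text{and}\quad\big[\ \varphi^2(0)=\varphi^1(\kappa^2)\ \text{ or }\ \varphi^2(\kappa^1)\ne y^1+y^2\ \big],$$
and $-1$ otherwise.

This is a single algorithm, independent of $U$ and $\tau$, with running time polynomial in $\tau+|x|$. We implement it so that its public sequence of operations depends only on $\tau$ and $x$. The input is copied using a fixed number of operations per symbol. The referee then lays out a tape of polynomial length and moves the whole tape between its two work stacks for each simulated step. It pads computations so that messages and halting occur at preset times.

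Call this referee $R$ and let $G=G_R$. Step 1 contains no pop and receives no message, so actions are ignored during it. Fixing its draws gives a referee $R_x$ with $G_{R_x}=G_x$. For $x\in X$, this referee halts within $T(\tau)$ operations, for a fixed polynomial $T$.

**Value of the referee's game.** Define
$$\psi^1(Y)=f(x^1,\,x^2+Yw^2),\qquad\psi^2(Y)=f(x^1+Yw^1,\,\xi^2).$$
Both have degree at most $mB$, and player $i$ can compute $\psi^i$ from what she sees. They satisfy
$$\psi^1(0)=f(x),\qquad\psi^1(\kappa^2)=\psi^2(0),\qquad\psi^2(\kappa^1)=y^1+y^2 .$$

By (P), $w^{\neg i}$ is uniform given $(\xi^i,y^i,\kappa^{\neg i})$. Hence $\kappa^{\neg i}$ is independent of player $i$'s view. Distinct polynomials of degree at most $mB$ agree at no more than $mB$ points. By (4), every strategy of player $i$ therefore satisfies
$$\Pr\big[\varphi^i\ne\psi^i\text{ and }\varphi^i(\kappa^{\neg i})=\psi^i(\kappa^{\neg i})\big]\le1/\tau.\tag{5}$$

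If $x\in U$, let player 1 send $\psi^1$. She loses only if $\varphi^2(0)\ne\psi^2(0)$ and $\varphi^2(\kappa^1)=\psi^2(\kappa^1)$. By (5), $v_{R_x}(\mu)\ge1-2/\tau$.

If $x\in X\setminus U$, let player 2 send $\psi^2$. She loses only if $\varphi^1(0)=1\ne\psi^1(0)$ and $\varphi^1(\kappa^2)=\psi^1(\kappa^2)$. By (5), $v_{R_x}(\mu)\le-1+2/\tau$.

Take $h_0(\tau)=\tau T(\tau)$. For $h\ge h_0(\tau)$, Lemma D.1 gives $V^*(\sigma_U\mid x)\ge(c-3/\tau)h$ in the first case and $V^*(\sigma_U\mid x)\le-(c-3/\tau)h$ in the second. Finally, $c-3/\tau\ge1-\eta$ for large $\tau$. ∎

### D.3 Proof of Corollary 3.8

The sign of the estimate of $V^*(\sigma_U\mid x)$ tells whether $x\in U$. So $U\mapsto\Phi(\sigma_U)$ is injective, and $b\ge|X|$.

For the converse, every $V^*(\cdot\mid x)$ is $h$-Lipschitz by Theorem 2.2. It therefore suffices to describe $\sigma$ within $\epsilon$ in the 1-norm. A net of the simplex does so with $O(D\log(1/\epsilon))$ bits.

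For a reachable $\sigma$, take behavioral strategies that induce it. They contain at most $2n$ action distributions. Round each within $\epsilon/(2\tau)$ in the 1-norm, using $O(\log(\tau/\epsilon))$ bits. Replacing the $2\tau$ decision rules one at a time changes the induced OS by at most $\epsilon$ in total. ∎

## E Two Hidden States

*Proof of Theorem 3.9.* A net for the 1-norm gives $\mathcal N(L,\epsilon)\le(3/\epsilon)^{2L^2}$. For the lower bound, we use tags with $k=0$ and $q=11$, so that $\mathcal A$ has $K=121$ elements.

**A structure in which every lie is costly.** Let $l\ge0$ be the largest integer with $q^{3l+2}\le L$. Draw $a_0,\dots,a_{2l}\in\mathcal A$ uniformly and independently. Player 2 sees those of even index and player 1 those of odd index. For $j\ge1$, the owner of $a_j$ also sees $z_j=\operatorname{tag}(a_j,a_{j-1})$.

The players' signals are uniform on sets of sizes $q^{3l}$ and $q^{3l+2}$. Given either signal, the opponent's probes are uniform. The product of the two signal sets has $N=q^{6l+2}\ge L^2/q^8$ elements.

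Fix a bijection $\rho:\mathcal A\to\{0,1/K,\dots,(K-1)/K\}$. Given all signals, let the state $s$ equal 1 with probability $\rho(a_0)$. Call the resulting law $\sigma^0$.

Both players report their signals. Let $g_0$ make the owner of the first index $j\ge1$ with $\hat z_j\ne\operatorname{tag}(\hat a_j,\hat a_{j-1})$ lose 1, and let $g_0=0$ if there is no such index. Put
$$g=\tfrac12\Big[(s-\rho(\hat a_0))^2+\frac{g_0}{4K^2}\Big]\in[-1,1].$$

The *cost* of a lie is the liar's expected loss relative to the truth, given her signal and against a truthful opponent. A false $\hat a_0$ raises the expected square by at least $1/K^2$, so it costs player 2 at least $3/(8K^2)$. Any other lie is caught at its first false index with probability at least $9/11$, by (2). It therefore costs at least $7/11$ in $g_0$. Thus every lie costs at least $c_0=1/(16K^2)$ in $g$.

**Perturbations.** Let $\delta=c_0/5$. For $y\in[0,1]^N$, let $\zeta_y$ draw a uniform pair $\theta$ from the product of the signal sets, and then $s=1$ with probability $y_\theta$. Set
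$$\sigma^y=(1-\delta)\sigma^0+\delta\zeta_y .$$
Given either player's signal, the second component still has probability $\delta$.

Let $F$ be any function of the state and the reports with values in $[-1,1]$. In each of the games $g\pm\delta F$, a lie under $\sigma^y$ costs at least
$$(1-\delta)c_0-2\delta-2\delta\ge0 .$$
Truthful reporting is therefore an equilibrium, and the games $(g\pm\delta F)/2$ have values $\langle g\pm\delta F,\sigma^y\rangle/2$. Take $F=\operatorname{sign}(\sigma^y-\sigma^{y'})$. One of the two signs gives
$$d(\sigma^y,\sigma^{y'})\ge\frac\delta2\|\sigma^y-\sigma^{y'}\|_1=\frac{\delta^2}N\|y-y'\|_1 .$$

The parameters $y$ covered by one $d$-ball of radius $\epsilon$ thus lie in a 1-norm ball of radius $2\epsilon N/\delta^2$. Its volume is
$$\frac{(4\epsilon N/\delta^2)^N}{N!}\le(4e\epsilon/\delta^2)^N .$$
The cube $[0,1]^N$ has volume 1, so $\mathcal N(L,\epsilon)\ge(\delta^2/4e\epsilon)^N$. With $\epsilon_0=(\delta^2/4e)^2$, we obtain
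$$\ln\mathcal N(L,\epsilon)\ge\frac{L^2}{2q^8}\ln(1/\epsilon).\qquad∎$$
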